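# The Limits of Combining Sampling Techniques When One of Them Matches the Integrand

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiple importance sampling adds noise even when one of its techniques would integrate the given function exactly. Veach and Guibas introduced the power heuristic to reduce this noise, and selected the exponent $\beta=2$ by experiment. We ask how far the noise can be reduced. Our criterion is the *matched variance*: the variance when the integrand equals one of the sampling densities, summed over the densities.

For any number of techniques with equal sample counts, $\beta=2$ minimizes the matched variance among all weights chosen independently of the integrand, up to a factor that tends to one as the overlap between techniques vanishes. For one sample from each of two techniques, we go beyond weights. No unbiased estimator that scales with the integrand, linear or not, has less than half the matched variance of the balance heuristic. A refined form of this bound is sharp for every amount of overlap. In the same setting, we classify the estimators that use only ratios of pointwise values. Among those that are never worse than the power heuristic, one has the least variance on every integrand. It has a short formula, and its matched variance never exceeds that of the balance heuristic.

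**CR Categories:** I.3.7 [Computer Graphics]: Three-Dimensional Graphics and Realism; G.3 [Probability and Statistics].

**Additional Keywords:** Monte Carlo, multiple importance sampling, power heuristic, lower bounds.

## 1 Introduction

A renderer seldom knows which sampling technique suits the integral at hand. Sampling the BRDF is almost perfect for a mirror under a large light, and sampling the light is almost perfect for a matte surface under a small one. Veach and Guibas [13] showed that one can use both techniques and weight the samples. Their *balance heuristic* comes within an additive term of the best non-negative weights.

Unfortunately, that term matters most when one technique is nearly perfect, because almost all of the remaining noise then comes from the combination. Section 3.4 of [13] poses the problem of approaching zero variance in this situation using only pointwise evaluations, and proposes sharpened weights. The power heuristic with $\beta=2$ did best in the experiments, and has been standard ever since. The bounds proved for it [12, 13] show that it is not much worse than the balance heuristic. They do not explain the exponent, or say whether something much better exists. Later methods [2, 6, 10] make large gains by estimating properties of the integrand from many samples, which leaves these questions open for the original setting.

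In this paper we answer them for the matched variance, with independent samples and equal sample counts. The exponent two turns out to solve a least squares problem. This makes the power heuristic optimal among all integrand-independent weights, up to a factor that depends only on the overlap of the techniques.

Our strongest results concern the usual configuration for direct lighting, one sample from each of two techniques. Here an estimator might compare the two values, try to recognize the perfect technique, and respond nonlinearly. We prove that if it is unbiased and scales with the integrand, it gains at most a factor of two over the balance heuristic. If it sees only ratios of pointwise values, the power heuristic can be improved in essentially one way, by forgetting which technique produced which sample.

Sec. 2 defines our criterion and the classes of estimators. Sec. 3 states the results, whose proofs are in App. A. Sec. 4 works through examples in closed form. Sec. 5 shows why the restrictions are needed and discusses earlier work.

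## 2 Monte Carlo estimators

### 2.1 Weighted combinations

Let $\Omega$ be a Borel subset of a Euclidean space, with a $\sigma$-finite measure $\mu$ that has no atoms. We omit $d\mu$ from integrals. Given probability densities $p_1,\dots,p_n$, put

$$P=\sum_i p_i,\qquad S=\sum_i p_i^2,$$

and discard the set where $P=0$. An *integrand* is a function $f\ge0$ with finite integral $\mathcal F$. We draw independent samples $X_i$ from $p_i$. A *weighted combination* is

$$F=\sum_{i=1}^n w_i(X_i)\,\frac{f(X_i)}{p_i(X_i)}, \tag{1}$$

where $\sum_i w_i=1$ and $w_i=0$ wherever $p_i=0$. The weights may be negative and may depend on the densities in any way, but not on $f$. Taking $N$ samples from each technique divides the variance of (1) by $N$, so we set $N=1$. An estimator without a finite second moment is assigned infinite variance.

The balance heuristic $F_{\rm bal}$ uses $w_i=p_i/P$. The power heuristic $F_{\rm pow}$, always with $\beta=2$, uses

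$$w_i^*=p_i^2/S.$$

We write $F_k=f(X_k)/p_k(X_k)$ for technique $k$ alone.

### 2.2 Matched variance

If $f=p_k$, then $F_k$ has zero variance. The *matched variance* measures how much of this a combined estimator gives up:

$$R[F]=\sum_{k=1}^n V[F(p_k)].$$

The sum expresses our ignorance of which technique is the perfect one.

A lower bound on $R$ also limits guarantees for general integrands. Say that $F$ has *gaps* $\gamma_1,\dots,\gamma_n$ if

$$V[F]\le V[F_k]+\gamma_k\mathcal F^2 \tag{2}$$

for every $k$ and every integrand that vanishes where $p_k=0$. Theorem 1 of [13] gives $\gamma_k=1-1/n$ for the balance heuristic. Putting $f=p_k$ in (2) shows that $\sum_k\gamma_k\ge R[F]$.

To measure overlap we use the matrix $A_{ij}=\int p_ip_j/P$, which also appears in [6]. It is positive semidefinite and its rows sum to one. We call its smallest eigenvalue $\lambda\in[0,1]$ the *separation*. It is $1$ when the supports are disjoint, and $0$ when the densities are linearly dependent. By Gershgorin's theorem, $\lambda\ge1-2\max_i(1-A_{ii})$.

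Direct computation gives $V[F_{\rm bal}(p_k)]=A_{kk}-\sum_iA_{ik}^2$, so $R[F_{\rm bal}]=\operatorname{tr}(A-A^2)$. For two techniques this equals

$$B=\lambda(1-\lambda).$$

### 2.3 An example: a narrow peak

Let $p_2$ be uniform on $[0,1]$ and $p_1$ uniform on $[0,\epsilon]$. This idealizes Fig. 3 of [13]. If $w_1$ has the constant value $w$ on the peak, then

$$V[F(p_1)]=(1-w)^2\,\frac{1-\epsilon}{\epsilon},\qquad V[F(p_2)]=w^2\epsilon(1-\epsilon).$$

For the balance heuristic, both variances are about $\epsilon$. The power heuristic reduces the first to about $\epsilon^3$ and leaves the second almost unchanged. In total,

$$R[F_{\rm bal}]=\frac{2\epsilon(1-\epsilon)}{(1+\epsilon)^2},\qquad R[F_{\rm pow}]=\frac{\epsilon(1-\epsilon)}{1+\epsilon^2}.$$

The gain tends to a factor of two as $\epsilon\to0$. We will see that the remaining half cannot be removed.

### 2.4 Our framework for two samples

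For $n=2$ we write $X,Y$ for the samples and consider two further classes.

A *two-sample estimator* for the pair $p_1,p_2$ has the form $T(X,Y,f(X),f(Y))$, where $T$ is measurable and satisfies two conditions:

1. It is unbiased for every integrand with $f/P$ bounded.
2. It scales with the integrand: $T(x,y,ca,cb)=c\,T(x,y,a,b)$ for $c>0$.

The second condition says that the unit of radiance is irrelevant. The function $T$ may be nonlinear, may take negative values, and may use complete knowledge of both densities.

A renderer usually has less information. At each sample it knows the ratios $p_1:p_2:f$, which are the same whether densities refer to area or to solid angle. We record them as

$$u=\frac{p_1-p_2}{P},\qquad g=\frac fP.$$

A *rule* is a single measurable function of $u(X),u(Y),g(X),g(Y)$ that is a two-sample estimator for every pair of densities. All the heuristics of [13] are rules, with ties in the maximum heuristic broken in a fixed way.

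## 3 Limits on combining techniques

### 3.1 The exponent two

When $f=p_k$, we would like the sample from $p_i$ to contribute $1$ if $i=k$, and $0$ otherwise. Its squared error at a given point, summed over $k$, is

$$\sum_k\Big(w_i\frac{p_k}{p_i}-\delta_{ik}\Big)^2=w_i^2\frac{S}{p_i^2}-2w_i+1.$$

This is smallest at $w_i=p_i^2/S$. These separate minimizers already sum to one, so the requirement of unbiasedness costs nothing.

The calculation measures error about the ideal values, whereas variance measures it about the means. The separation controls the difference. Define

$$\psi_k=\int p_k(1-w_k^*),\qquad \Psi=\sum_k\psi_k.$$

**Theorem 1.** *Let $p_1,\dots,p_n$ be any densities.*

*(a) Every weighted combination satisfies*

$$R[F]\ \ge\ \lambda\Big(\Psi+\sum_i\int_{p_i>0}(w_i-w_i^*)^2\frac{S}{p_i}\Big).$$

*(b) $R[F_{\rm pow}]\le\Psi$ and $R[F_{\rm bal}]\le2\Psi$.*

*(c) The power heuristic has gaps $\gamma_k=C\psi_k$, where $C=2/(3-\sqrt2)<1.27$.*

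Thus the power heuristic is within a factor $1/\lambda$ of the best weights, and the balance heuristic is within $2/\lambda$. Neither factor involves $n$.

Part (c) shows that our criterion is informative beyond exact matches. On all integrands at once, the power heuristic achieves (2) with total gap at most $1.27\,\Psi$. No weights achieve a total below $\lambda\Psi$.

### 3.2 The two-sample model: a lower bound

An estimator that examines both samples together is much more flexible than (1). Two values typically suffice to tell a multiple of $p_1$ from a multiple of $p_2$. Unbiasedness nevertheless prevents it from making much use of this information.

**Theorem 2.** *For any two densities and any two-sample estimator $F$,*

$$R[F]\ \ge\ \frac{2}{2+\lambda+\lambda^2}\,R[F_{\rm bal}]\ \ge\ \tfrac12R[F_{\rm bal}].$$

*For each $0<\lambda<1$, some pair of densities with separation $\lambda$ and some two-sample estimator attain the first inequality.*

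The bound holds for each individual pair of techniques. In the example of Sec. 2.3, it shows that the power heuristic is asymptotically optimal among all two-sample estimators.

The proof has two steps. We first show that the nonlinear part of an estimator can only add noise. A linear estimator that is accurate on both $p_1$ and $p_2$ must then behave like linear interpolation in the variable $u$. Interpolation is biased on $g=u^2$, and removing that bias costs the stated variance.

### 3.3 A classification of rules

Given the two sample points without their labels, the probability that $x$ came from $p_1$ and $y$ from $p_2$ is

$$\frac{p_1(x)p_2(y)}{p_1(x)p_2(y)+p_2(x)p_1(y)}.$$

The *symmetrization* $F^s$ averages $F$ over the two labelings with these probabilities. It is a conditional expectation, so it has the same mean as $F$ and no greater variance. The symmetrization of (1) is

$$\frac{\big[w_1(X)p_2(Y)+w_2(X)p_1(Y)\big]f(X)+\big[w_1(Y)p_2(X)+w_2(Y)p_1(X)\big]f(Y)}{p_1(X)p_2(Y)+p_2(X)p_1(Y)}. \tag{3}$$

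**Theorem 3.** *For every rule $F$ there is a function $h:[-1,1]\to\mathbb R$, with $h(\pm1)=\pm1$, such that $F^s$ is (3) with*

$$w_1=\frac{1+h(u)}2,\qquad w_2=\frac{1-h(u)}2.$$

So for two samples, weighting functions together with symmetrization already contain everything that a rule can usefully do.

### 3.4 The symmetrized power heuristic: optimality

Symmetrization leaves the balance heuristic unchanged, but it does change the power heuristic. Let $F_{\rm sym}$ be (3) with the weights $w_i^*$. It uses the same four density values and two integrand values as $F_{\rm pow}$.

**Theorem 4.** *For one sample from each of two techniques:*

*(a) $V[F_{\rm sym}]\le V[F_{\rm pow}]$ for every pair of densities and every integrand.*

*(b) $R[F_{\rm sym}]\le R[F_{\rm bal}]$ for every pair of densities.*

*(c) $R[F_{\rm sym}]\le R[F]+13B^2$ for every pair of densities and every rule $F$.*

*(d) If $F$ is a rule with $F^s\ne F_{\rm sym}$, then there is a constant $c>1$ such that $R[F]\ge c\,R[F_{\rm pow}]>0$ for some pairs with $\lambda$ arbitrarily close to $1$.*

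By Theorem 2, part (c) implies $R[F_{\rm sym}]\le(1+26B)\,R[F]$. Hence $F_{\rm sym}$ is asymptotically optimal among rules at both extremes, $\lambda\to0$ and $\lambda\to1$.

Part (d) excludes every other exponent, as well as the cutoff and maximum heuristics. It also determines how far the power heuristic can be improved.

**Corollary.** *If a rule $F$ satisfies $R[F]\le R[F_{\rm pow}]$ for every pair of densities, then $V[F]\ge V[F_{\rm sym}]$ for every pair and every integrand.*

Indeed, (d) forces $F^s=F_{\rm sym}$, and $V[F]\ge V[F^s]$. The hypothesis involves only matched integrands, but the conclusion covers all of them.

## 4 Examples

### 4.1 Two overlapping boxes

Let $p_1$ and $p_2$ be uniform on $[0,1]$ and $[\lambda,1+\lambda]$. The separation is $\lambda$, and $u$ takes the values $1,0,-1$. With $\tau=2/(2+\lambda+\lambda^2)$, set

$$\begin{aligned}c(0,0)&=1-\tau\lambda^2/2, & c(\pm1,0)&=\tau,\\ c(0,\pm1)&=2-\tau-\tau\lambda^2, & c(\pm1,\mp1)&=1+\tau(1-\lambda^2)/2.\end{aligned}$$

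The estimator

$$c(u(X),u(Y))\,g(X)+c(u(Y),u(X))\,g(Y)$$

attains Theorem 2, as we verify in App. A. It is not a rule, since its coefficients require the value of $\lambda$.

### 4.2 Two step functions

Let $u=\sqrt\lambda$ on the left half of $[0,1]$ and $u=-\sqrt\lambda$ on the right half. Take $p_1=1+u$ and $p_2=1-u$. Direct evaluation of (1), together with (8) below, gives

$$\frac{R[F_{\rm pow}]}{B}=\frac2{(1+\lambda)^2},\qquad \frac{R[F_{\rm sym}]}{B}=\frac{1+3\lambda}{(1+\lambda)^3}.$$

The table lists matched variances relative to the balance heuristic.

| $\lambda$ | Power | Symmetrized power | Bound of Theorem 2 |
|---|---|---|---|
| 0.01 | 1.961 | 1.000 | 0.995 |
| 0.25 | 1.280 | 0.896 | 0.865 |
| 0.50 | 0.889 | 0.741 | 0.727 |
| 0.90 | 0.554 | 0.539 | 0.539 |

When the techniques are similar, the power heuristic nearly doubles the noise that it was designed to remove. Symmetrization repairs this. The ratio of $R[F_{\rm sym}]$ to the lower bound is $1+\lambda(1-\lambda)^2/(2(1+\lambda)^3)$, which never exceeds $28/27$.

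### 4.3 A redundant technique

Let $p_1,p_2$ have disjoint supports, and let $p_3=(p_1+p_2)/2$. Ignoring $X_3$ gives $R=0$, while the balance and power heuristics both have $R>0$. Here $\lambda=0$. Some dependence on the separation is therefore necessary in Theorem 1, and the uniform factor of Theorem 2 does not extend to three techniques.

## 5 Discussion

### 5.1 Conclusions

The exponent that Veach and Guibas found by experiment is asymptotically optimal for the problem that motivated it, when the techniques are well separated. For one sample from each of two techniques, at most half of the balance heuristic's matched variance can be removed, and (3) gives the best rule that is never worse than the power heuristic.

We do not claim that $F_{\rm sym}$ beats the balance heuristic on every integrand, and we have not measured its effect on images.

### 5.2 The number of samples

Theorem 2 fails with a third sample. Suppose both densities are positive and $p_1/p_2$ takes each value only on a null set. Draw another sample $X'$ from $p_1$. If $f/p_2$ has the same value $a$ at $X$ and $Y$, return

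$$a+\frac{f(X')-a\,p_2(X')}{p_1(X')}.$$

Otherwise return $f(X')/p_1(X')$. This estimator is unbiased, scales with $f$, and has $R=0$. It is an instance of the old device of fitting on one part of a sample and correcting with the rest [8].

The scaling condition cannot simply be dropped either. Suppose $p_2>0$ and $p_1\ne p_2$ everywhere. Choose $k=1$ if $f(X)=p_1(X)$, and $k=2$ otherwise. Then $1+(f(Y)-p_k(Y))/p_2(Y)$ is unbiased and has $R=0$.

### 5.3 Comments on earlier work

The closest results are those of Owen and Zhou [10] and Kondapaneni et al. [6]. The former use the densities as control variates, and the latter derive the optimal signed weights for a given integrand. With exact coefficients, both achieve zero variance on matched integrands; see also [4]. Those coefficients depend on $f$ and must be estimated. Our bounds show what is lost when the weights are fixed beforehand, or when only two samples are available. Other work rescales the balance heuristic using variances [2], or changes its coefficients and sample counts [11].

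Several ingredients of our proofs are classical. Averaging over orderings is Rao–Blackwellization, as used by Halmos [3] and Murthy [9]. Elvira et al. [1] compare importance sampling schemes that retain different information about the labels. The last step in the proof of Theorem 3 is an elementary case of Hoeffding's description of unbiased estimators under linear constraints [5]. Finally, $p_i^2/S$ has the form of the Wiener filter used to separate audio sources, where other exponents have also been studied [7]. We know of no earlier use of this least squares property to justify the power heuristic.

### 5.4 Future work

Symmetrization extends to $n$ techniques by averaging over all labelings, but we do not have a classification of rules for $n\ge3$. It would also be useful to treat dependent samples, such as those of bidirectional path tracing.

## Appendix A Proofs

**Proof of Thm. 1.** Terms with $p_i=0$ are omitted throughout. Fix $k$ and put $r_i=w_ip_k-\delta_{ik}p_i$. Then $\sum_ir_i=0$ and

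$$F(p_k)-1=\sum_i r_i(X_i)/p_i(X_i).$$

Let $\Phi_k=\sum_i\int r_i^2/p_i$. If $\Phi_k$ is infinite, so is the variance, because the summands are independent. Otherwise put $\nu_i=\int r_i$, so that $V[F(p_k)]=\Phi_k-|\nu|^2$.

Define $\bar\nu(x)=\sum_i\nu_ip_i(x)/P(x)$. Using $\sum_ir_i=0$ and the Cauchy–Schwarz inequality,

$$|\nu|^2=\int\sum_ir_i(\nu_i-\bar\nu)\le\Phi_k^{1/2}\Big(\int\sum_ip_i(\nu_i-\bar\nu)^2\Big)^{1/2}.$$

The last integral is $|\nu|^2-\nu^{\mathsf T}A\nu\le(1-\lambda)|\nu|^2$. Hence $|\nu|^2\le(1-\lambda)\Phi_k$, and

$$\lambda\Phi_k\le V[F(p_k)]\le\Phi_k.$$

Completing the square as in Sec. 3.1 gives

$$\sum_k\Phi_k=\sum_i\int\Big[(w_i-w_i^*)^2\frac S{p_i}+p_i(1-w_i^*)\Big].$$

This proves (a) and the first claim of (b).

For the second claim, let $p_{\max}=\max_ip_i$. Since $(I-A)^2$ is positive semidefinite,

$$\operatorname{tr}(A-A^2)\le\operatorname{tr}(I-A)=\int\Big(P-\frac SP\Big)\le\int\Big(P-\frac{p_{\max}^2}{P}\Big)\le2\int(P-p_{\max}).$$

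This is at most $2\Psi$, because $\Psi=\int\big(P-\sum_ip_iw_i^*\big)$ and $\sum_ip_iw_i^*\le p_{\max}$.

For (c), work on the set $p_k>0$. Write $w=w_k^*$ and $H=1/p_k-\sum_i(w_i^*)^2/p_i$. Since $p_i=\sqrt{Sw_i^*}$,

$$\begin{aligned}p_kH=1-\sqrt w\sum_i(w_i^*)^{3/2}&\ge1-w^2-\sqrt w\,(1-w)^{3/2}\\&=(1-w)\big(1+w-\sqrt{w(1-w)}\big)\ \ge\ \frac{1-w}{C}.\end{aligned}$$

For the last step, substitute $w=(1-\cos\phi)/2$ with $0\le\phi\le\pi$. The second factor becomes $(3-\cos\phi-\sin\phi)/2\ge1/C$.

We may assume $V[F_k]<\infty$. With $I_i=\int w_i^*f$, we have $\mathcal F^2-\sum_iI_i^2\le\mathcal F^2-I_k^2\le2\mathcal F(\mathcal F-I_k)$. Therefore

$$\begin{aligned}V[F_{\rm pow}]-V[F_k]&=-\int f^2H+\mathcal F^2-\sum_iI_i^2\\&\le\int(1-w)\Big(2\mathcal Ff-\frac{f^2}{Cp_k}\Big)\le C\mathcal F^2\psi_k,\end{aligned}$$

where the final inequality maximizes the quadratic in $f$ at each point. ∎

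**Notation for two samples.** Let $d\rho=\frac12P\,d\mu$, which is a probability measure. Angle brackets denote expectation when $x,y$ are independent with law $\rho$, and $\langle\cdot\rangle_v$ averages over $y$ only. We abbreviate $u=u(x)$ and $v=u(y)$. Then

$$\langle u\rangle=0,\qquad\langle u^2\rangle=\lambda,\qquad\mathcal F=2\langle g\rangle.$$

The pair $(X,Y)$ has density $(1+u)(1-v)$ with respect to $\rho\times\rho$. Thus any symmetric function $Z$ of the pair satisfies

$$E[Z]=\langle(1-uv)Z\rangle. \tag{4}$$

From now on, the last two arguments of $T$ are the values of $g$. The symmetrization is

$$T^s(x,y,a,b)=\frac{(1+u)(1-v)\,T(x,y,a,b)+(1+v)(1-u)\,T(y,x,b,a)}{2(1-uv)}.$$

Pairs with $uv=1$ almost surely do not occur. We define all quotients by $1-uv$ to be zero there.

**Lemma.** *Let $T$ be a two-sample estimator and put $c(x,y)=T^s(x,y,1,0)$. For each bounded $g\ge0$, almost surely*

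$$F^s=L[g]:=c(X,Y)g(X)+c(Y,X)g(Y).$$

*Proof.* Let $K=(1-uv)T^s$. The scaling condition gives $K(x,y,0,0)=0$. Put

$$\Delta(x,y)=K(x,y,g(x),g(y))-K(x,y,g(x),0)-K(x,y,0,g(y)).$$

Let $U,W$ be disjoint Borel sets. Write the condition of unbiasedness, in the form (4), for each of $g1_{U\cup W}$, $g1_U$ and $g1_W$. Subtract the last two equations from the first. Everything cancels except the contributions of $U\times W$ and $W\times U$, which are equal by symmetry. Hence $\Delta$ is integrable on $U\times W$, and its integral there is zero.

The same holds for all Borel subsets of $U$ and $W$, so $\Delta=0$ almost everywhere on $U\times W$. Countably many such products cover the complement of the diagonal, and the diagonal is null. Thus $\Delta=0$ almost everywhere.

Finally, scaling and symmetry give $T^s(x,y,a,0)=a\,c(x,y)$ and $T^s(x,y,0,b)=b\,c(y,x)$. ∎

**Proof of Thm. 2.** We may assume $B>0$ and $R[F]<\infty$, and replace $F$ by $F^s$. Extend $L$ linearly to bounded signed $g$, so that $E\,L[g]=2\langle g\rangle$. Set

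$$e_0=L[1]-2,\qquad e_1=L[u].$$

Both have mean zero. The integrands $p_1,p_2$ correspond to $g=(1\pm u)/2$, and their errors are $(e_0\pm e_1)/2$. Therefore

$$2R=E[e_0^2+e_1^2]. \tag{5}$$

The functions $z^2$ and $(u+v)z-uv$ agree at $z=u$ and at $z=v$. Since $L$ uses only the two sample points,

$$L[u^2]=(u+v)e_1-uv\,(e_0+2).$$

The left side has mean $2\lambda$, and (4) gives $E[uv]=-\lambda^2$. Taking expectations and using $E[e_0]=0$, we obtain

$$2B=E\big[(u+v)e_1-(uv+\lambda^2)e_0\big]. \tag{6}$$

By (4) again,

$$E[(u+v)^2]=2B,\qquad E[(uv+\lambda^2)^2]=\lambda^2-\langle u^3\rangle^2-\lambda^4\le B(\lambda+\lambda^2).$$

Applying Cauchy–Schwarz to (6), and then using (5), yields

$$4B^2\le2R\cdot B(2+\lambda+\lambda^2).$$

This is the lower bound.

For sharpness, consider Sec. 4.1. Under $\rho$, the values $1,0,-1$ of $u$ have probabilities $\lambda/2,\ 1-\lambda,\ \lambda/2$. By (4), the estimator is unbiased if $\langle(1-uv)c(u,v)\rangle_v=1$ for each $u$. For $u=\pm1$ and $u=0$, these averages are respectively

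$$\lambda+(1-\lambda)\,\tau\,\frac{2+\lambda+\lambda^2}2=1,\qquad1+\lambda-\lambda\,\tau\,\frac{2+\lambda+\lambda^2}2=1.$$

Substitution gives $e_0=-\tau(uv+\lambda^2)$ and $e_1=\tau(u+v)$. Since $\langle u^3\rangle=0$, equation (5) gives $R=\tau B$. ∎

**Proof of Thm. 3.** Every finitely supported distribution on $[-1,1]$ with mean zero occurs as the law of $u$ under $\rho$. To realize it, take a step function $u$ on $[0,1]$ and put $p_{1,2}=1\pm u$.

Fix numbers $u,v\in[-1,1]$ with $uv\ne1$, and choose such a distribution with atoms at both. Let $g$ equal $a$ and $b$ on disjoint pieces, of positive measure, of the corresponding level sets. The Lemma gives

$$T^s(u,v,a,b)=c(u,v)\,a+c(v,u)\,b,\qquad c(u,v)=T^s(u,v,1,0).$$

Now fix $u$ and put $k(v)=(1-uv)c(u,v)$. Apply unbiasedness to the indicator of the level set of $u$. It shows that $k$ has mean $1$ under every finitely supported mean-zero distribution with an atom at $u$. The atom is unnecessary: mix any such distribution with mass $\epsilon/2$ at each of $\pm u$, and let $\epsilon\to0$.

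The point mass at zero gives $k(0)=1$. The mean-zero distribution on two points $v>0>v'$ gives

$$\frac{k(v)-1}{v}=\frac{k(v')-1}{v'}.$$

Call the common value $-h(u)$, so that $k(v)=1-h(u)v$. If $u=\pm1$, then $k(u)=0$, which forces $h(u)=u$. We have shown that

$$T^s(u,v,a,b)=\frac{(1-h(u)v)\,a+(1-h(v)u)\,b}{1-uv}.$$

This is (3) with the stated weights. ∎

**Proof of Thm. 4.** Part (a) holds because $F_{\rm sym}=F_{\rm pow}^s$. If $\lambda=0$, then $u=0$ almost surely and $R[F_{\rm sym}]=B=0$. So assume $\lambda>0$.

Write a symmetrized rule as $h(u)=u+d_u$, where $d_{\pm1}=0$, and denote its matched variance by $R(d)$. Its errors are

$$(e_0,e_1)=(0,u+v)-\frac{Z_d}{1-uv},\qquad Z_d=d_u\,v\,(1,u)+d_v\,u\,(1,v).$$

Put $Q(d)=\langle|Z_d|^2/(1-uv)\rangle$. We need only consider $R(d)<\infty$, and then $Q(d)<\infty$. By Fubini's theorem, $(d_uv+d_vu)^2$ is integrable in $u$ for some fixed $v\ne0$, so $\langle d_u^2\rangle<\infty$. Expanding (5) with (4) gives

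$$R(d)=B-2\lambda\langle u\,d_u\rangle+\tfrac12Q(d). \tag{7}$$

The power heuristic has $h(u)=2u/(1+u^2)$. Thus

$$d_u^*=u\,m_u,\qquad m_u=\frac{1-u^2}{1+u^2},\qquad Z_{d^*}=uv\,(m_u+m_v,\ um_u+vm_v).$$

*Part (b).* Using $m_u(1+u^2)=1-u^2$ and the same relation for $v$, one finds

$$2(1-uv)(m_u+m_v)-(m_u+m_v)^2-(um_u+vm_v)^2=(u-v)^2(m_u+m_v+m_um_v).$$

Also $2\lambda\langle u\,d_u^*\rangle=\langle u^2v^2(m_u+m_v)\rangle$. Hence (7) becomes

$$B-R[F_{\rm sym}]=\frac12\Big\langle\frac{u^2v^2(u-v)^2(m_u+m_v+m_um_v)}{1-uv}\Big\rangle\ge0. \tag{8}$$

*Part (c).* Write $d=d^*+\eta$. Expanding the quadratic form in (7), and using the symmetry between $u$ and $v$, gives

$$R(d)-R(d^*)=2\langle\eta_u\,u\,r(u)\rangle+\tfrac12Q(\eta),$$

where, for $|u|<1$,

$$r(u)=\Big\langle v^2\,\frac{1-u^2+m_v(1+uv)}{1-uv}\Big\rangle_v-\lambda.$$

The values $u=\pm1$ do not contribute, since $\eta$ vanishes there. The fraction equals

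$$1+uv(1+m_v)+m_v\frac{1-u^2}{1-uv},$$

and $v^3(1+m_v)=v(1-m_v)$. Therefore

$$r(u)=u\,\langle v(1-m_v)\rangle+\Big\langle v^2m_v\frac{1-u^2}{1-uv}\Big\rangle_v.$$

We have $1-u^2\le(1+v^2)(1-uv)$, because the difference is at least $u^2+v^2-2|uv|$. So the second term lies between $0$ and $\langle v^2(1-v^2)\rangle\le B$.

For the first term, $\langle v\rangle=0$ gives

$$\langle v(1-m_v)\rangle=(1-\lambda)\langle v(1-m_v)\rangle-\lambda\langle v\,m_v\rangle.$$

Since $|v|(1-m_v)\le v^2$ and $|v|m_v\le(1-v^2)/2$, this has absolute value at most $3B/2$. Thus $|r|\le5B/2$.

Next, keep only the first component of $Z_\eta$ and use $1-uv\le2$:

$$Q(\eta)\ge\tfrac12\langle(\eta_uv+\eta_vu)^2\rangle=\lambda\langle\eta_u^2\rangle+\langle u\eta_u\rangle^2.$$

With $z=(\lambda\langle\eta_u^2\rangle)^{1/2}$, Cauchy–Schwarz now gives

$$R(d)-R(d^*)\ge-5Bz+\tfrac12z^2\ge-\tfrac{25}2B^2.$$

Part (c) follows from Theorem 3 and $R[F]\ge R[F^s]$.

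*Part (d).* If $F^s\ne F_{\rm sym}$, then $\eta_t\ne0$ for some $|t|<1$. Let the law of $u$ put mass $\epsilon/2$ at each of $\pm t$ and mass $(1-\epsilon)/2$ at each of $\pm1$. Then $\lambda=1-\epsilon(1-t^2)$.

In $Q(d)$, pairs with both values in $\{\pm1\}$ contribute zero, and pairs with both in $\{\pm t\}$ contribute $O(\epsilon^2)$. For the mixed pairs, the average of $1/(1-uv)$ over $v=\pm1$ is $1/(1-u^2)$. So (7) gives

$$\begin{aligned}R(d)&=\frac\epsilon2\sum_{u=\pm t}\Big(1-u^2-2ud_u+\frac{d_u^2}{m_u}\Big)+O(\epsilon^2)\\&=\epsilon\Big(m_t+\frac{\eta_t^2+\eta_{-t}^2}{2m_t}\Big)+O(\epsilon^2),\end{aligned}$$

where the sum has two terms even if $t=0$.

For two techniques, $\Psi=\langle m_u\rangle$, which here equals $\epsilon m_t$. By Theorem 1,

$$0<\lambda\epsilon m_t\le R[F_{\rm pow}]\le\epsilon m_t.$$

Consequently

$$\liminf_{\epsilon\to0}\frac{R[F]}{R[F_{\rm pow}]}\ \ge\ 1+\frac{\eta_t^2+\eta_{-t}^2}{2m_t^2}\ >\ 1.\qquad∎$$
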